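\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rl}{\rho_{\mathrm{loc}}}
\newcommand{\rc}{\rho_{\mathrm{col}}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Convergence rate of opinion dynamics with complex interaction types\\ on arbitrary networks of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast opinions decay in the Altafini model when trust and mistrust are assigned independently to the links of an arbitrary weighted network of bounded degree. The weights and signs need not be symmetric, and the type probabilities may vary between links, provided the nonzero ones are bounded below. The rate considered is the best exponential rate, in the Euclidean norm, that holds with high probability with a prefactor independent of the population size $n$. First, we prove that this rate is exactly the smaller of a local rate, seen in neighborhoods of any radius much larger than $\log\log n$, and a deterministic collective rate, computed from mean responses. The condition on the radius is sharp. Second, we show that when trust and reciprocity prevail, the collective rate is the decay rate of the mean $t$-step influence matrix. If mutual trust is possible on every link and the bias between trust and mistrust is at most $(\Delta-1)^{-1/2}$, where $\Delta$ bounds the degrees, the local rate alone decides. Third, for networks with unit strengths that locally resemble a transitive graph, we identify a whole range of optimal proportions. For regular networks of girth much larger than $\log\log n$ with mutual interactions, we obtain the rate in closed form.
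\end{abstract}

\maketitle

\section{Introduction}

In the Altafini model, each individual repeatedly averages the opinions of its neighbors, after reversing the opinions of those it mistrusts \cite{Alt}. Structural balance decides whether the population splits into two camps or becomes neutral \cite{Alt,Xia}, and the convergence is exponential \cite{Liu}. The value of the exponent is harder to find. For unsigned averaging it is a spectral gap of a known matrix \cite{Xiao}. With random signs it depends on both the network and the proportions of the interaction types.

Yao and Li \cite{YL} distinguished five types: $(+/+)$, $(-/-)$, $(+/-)$, $(+/0)$ and $(-/0)$. For a population in which every pair interacts with the same probability, they used the elliptic law to express the rate as $-\log\max(M_e,|\lambda_{\text{outlier}}|)$. Here $M_e$ comes from an ellipse of bulk eigenvalues, and $\lambda_{\text{outlier}}$ from the mean interaction. They later treated a common time delay \cite{YL2}. Their motivating question, how the rate responds to the network itself, goes beyond that model. Social networks are sparse, and they contain triangles, communities and bottlenecks.

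The available spectral results need additional structure. Some require each individual to have a growing number of neighbors \cite{OR,HL,Han}. Others require the graph itself to be random \cite{SM,CZ}, as does the cavity calculation for biased signs in \cite{KTW}. For a prescribed graph, random signs were studied by Bilu and Linial \cite{BL}. The result closest to ours is due to Mohanty, O'Donnell and Paredes \cite{MOP}, and was extended to matrix-weighted lifts in \cite{OW}. It states that symmetric unbiased signs on a $k$-regular graph give norm at most $2\sqrt{k-1}+o(1)$, if every ball of radius $\gg(\log\log n)^2$ contains at most one cycle. To our knowledge, no exact result covers general sparse networks, biased proportions and asymmetric interactions.

We address three questions. a) What replaces the ellipse and the outlier on a general sparse network? b) When does the large-scale structure of the network matter? c) Which proportions give the fastest convergence? All our results assume bounded degree and independent links whose nonzero type probabilities are bounded below. They concern the factor $\rho_*$ by which opinions decay per step, uniformly in $n$ (Definition~\ref{def1}). For a symmetric influence matrix $W$, this is the high-probability limit superior of the spectral radius.

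\begin{itemize}
\item On every such network, $\rho_*=\max(\rl,\rc)$ (Theorem~\ref{the1}). The local factor $\rl$ is read from balls of radius $\gg\log\log n$, and this condition is sharp. The collective factor $\rc$ is defined by expectations over finitely many steps. No expansion, regularity, symmetry or absence of short cycles is assumed.
\item When trust and reciprocity prevail, $\rc$ is the growth factor of $\E W^t$ (Theorem~\ref{the2}). When the signs are unbiased, or when mutual trust is possible everywhere and the bias is below a sharp threshold, $\rho_*=\rl$ (Theorem~\ref{the3}).
\item For unit strengths and two-way links on networks that locally resemble a transitive graph, every sufficiently balanced mixture containing mutual trust is optimal among mixtures containing mutual trust (Theorem~\ref{the4}). For the mixture $(+/+,-/-)$ on regular networks of large girth, we compute the rate for all proportions (Theorem~\ref{the5}).
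\end{itemize}

The main step is to show that a slow mode which no small ball detects is nearly a local function of the interaction types. The proof combines the Efron--Stein inequality with the polynomial method for decay estimates \cite{DMS}, and uses the standard link between powers and resolvents \cite{TE}. The space of local functions on which we work is in the spirit of Mookerjee's augmented space \cite{Moo}.

Section~\ref{pre} gives the model and the basic lemmas. Section~\ref{pro} defines the three factors. Section~\ref{main} contains the theorems, Section~\ref{exa} gives examples, and Section~\ref{con} concludes. Table~\ref{tab} collects the notation.

\begin{table}[ht]
\caption{Notations}\label{tab}
\begin{tabular}{ll}
\hline
Symbols & Definitions\\
\hline
$\|M\|$, $\|M\|_F$, $\rho(M)$ & Euclidean operator norm, Frobenius norm, spectral radius\\
$B(x,j)$, $B(e,j)$ & individuals within distance $j$ of $x$, or of an endpoint of the link $e$\\
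$1_B$ & projection onto the coordinates located in $B$\\
$\|M\|_L$ & $\max_x\|1_{B(x,L)}M1_{B(x,L)}\|$\\
w.h.p. & with probability tending to one as $n\to\infty$\\
$\overline{Y}$ & $\inf\{c: Y_n\le c\text{ w.h.p.}\}$, for random variables $Y=Y_n$\\
$T_m$ & Chebyshev polynomial of the first kind of degree $m$\\
$x_+$ & $\max(x,0)$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{pre}

\subsection{Signed graph}

Let $G=G_n$ be a simple undirected graph on $n$ individuals, where $n\to\infty$ along any sequence. Let $A$ be a deterministic row-stochastic matrix with $A_{ij}=0$ whenever $i\ne j$ are not adjacent. Each link $e=\{i,j\}$ carries a pair of signs $\omega_e=(s_{ij},s_{ji})\in\{\pm1\}^2$.

If $A_{ij}$ and $A_{ji}$ are both positive, the link has type $(+/+)$, $(-/-)$ or $(+/-)$. If only $A_{ij}$ is positive, it has type $(+/0)$ or $(-/0)$, and we set $s_{ji}=s_{ij}$ by convention.

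\subsection{Complex mixture interactions}

\begin{assumption}\label{ass1}
There are constants $\Delta\ge2$ and $p_0>0$, independent of $n$, with the following properties. All degrees of $G$ are at most $\Delta$. The pairs $\omega_e$ are independent. Each value of each $\omega_e$ has probability either $0$ or at least $p_0$.
\end{assumption}

This assumption is in force throughout. The laws may depend on $e$ and $n$. It implies that any function $\xi$ of at most $M$ of the pairs $\omega_e$ satisfies
\begin{equation}\label{sup}
|\xi|^2\le p_0^{-M}\,\E|\xi|^2\quad\text{almost surely.}
\end{equation}
For a given integer $R\ge0$, let $\F_x$ be generated by the pairs $\omega_e$ with $x\in B(e,R)$. We call these the links of $\F_x$. Their number is bounded in terms of $\Delta$ and $R$.

\subsection{Model formulation}

Opinions evolve by
\begin{equation}\label{sys}
X(t+1)=WX(t),\qquad W_{ii}=A_{ii},\qquad W_{ij}=s_{ij}A_{ij}\quad(i\ne j).
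\end{equation}
The model of \cite{YL}, with strengths $S_{ij}$ and self-confidence $d$, has
\[
A_{ij}=\frac{|S_{ij}|}{d+\sum_l|S_{il}|},\qquad A_{ii}=\frac{d}{d+\sum_l|S_{il}|}.
\]
When it is placed on $G$ with fixed proportions, it satisfies Assumption~\ref{ass1} conditionally on the magnitudes $|S_{ij}|$. The column sums of $A$ are at most $\Delta+1$, so $\|W\|\le a:=\sqrt{\Delta+1}$.

\subsection{Some basic lemmas}

A superscript $e$ means that $\omega_e$ has been replaced by an independent copy.

\begin{lemma}[Efron--Stein inequality, applied conditionally; see \cite{BLM}]\label{lem1}
For every complex function $\xi$ of the signs and every set $\mathcal C$ of links,
\[
\E\big|\xi-\E[\xi\mid\omega_e,\ e\notin\mathcal C]\big|^2\le\tfrac12\sum_{e\in\mathcal C}\E|\xi-\xi^e|^2 .
\]
\end{lemma}

In the next two lemmas, a fixed number of coordinates is located at each individual, and $N$ is the total number of coordinates. Distances between coordinates are those between their locations. A matrix has \emph{range $j$} if its entries vanish at distances greater than $j$.

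Fix $E\ge0$ and $\gamma,\kappa>0$. Put $E_j=E+j\gamma$ and fix $E_*\ge E_3$. Let $\delta_m=1/T_m(E_3/E_2)$, which decreases exponentially in $m$. Let
\[
p=\lceil\log_2N\rceil+1,\qquad \varphi(\lambda)=\big((\lambda-E_*)_+/\kappa\big)^p,
\]
and write $\dot\varphi$ for the derivative. For a positive semidefinite matrix $H$, let $\Pi$ be its spectral projection on $(E_2,\infty)$, and set
\begin{equation}\label{Q}
\zeta=\max(1,\|\varphi(H)\|_F),\qquad Q=\varphi(H)/\zeta,\qquad \dot Q=\dot\varphi(H)/\zeta .
\end{equation}
Then $Q=\Pi Q=Q\Pi$ and $\|Q\|_F\le1$. Equality holds if $H$ has an eigenvalue of at least $E_*+\kappa$. H\"older's inequality gives $\|\dot\varphi(H)\|_F\le(p/\kappa)N^{1/(2p)}\|\varphi(H)\|_F^{1-1/p}$, and hence
\begin{equation}\label{Qdot}
\|\dot Q\|_F\le 2p/\kappa .
\end{equation}

\begin{lemma}[Changing one link]\label{lem2}
Let $H$ be positive semidefinite of range $2$, with $\|H\|_L\le E_1$. Put $\delta=\delta_{\lfloor L/4\rfloor}$.

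(i) If $B$ lies in a ball of radius $L/2$, then $\|\Pi1_B\|\le\delta$.

(ii) Let $H'$ satisfy the same hypotheses, and mark the corresponding quantities by primes. Suppose that $V=H'-H$ vanishes outside $B(e,2)\times B(e,2)$. Let $m\ge1$ satisfy $2m+1\le L/2$, and let $J_e=I-1_{B(e,2m)}$. Then
\[
\|J_e(Q-Q')J_e\|_F\le\frac{2\delta_m}{\gamma}\big(\|VQ\|_F+\|VQ'\|_F\big)+3\delta\big(\|V\dot Q\|_F+\|V\dot Q'\|_F\big).
\]
\end{lemma}

\begin{proof}
(i) Let $u$ be supported in $B(x,L/2)$ and let $j=\lfloor L/4\rfloor$. The vector $T_j(H/E_1)u$ is unchanged if $H$ is compressed to $B(x,L)$, so its norm is at most $\|u\|$. On the range of $\Pi$ we have $T_j(H/E_1)\ge T_j(E_2/E_1)\ge1/\delta$. Thus $\|\Pi u\|\le\delta\|u\|$.

(ii) We use the identity
\begin{equation}\label{split}
Q-Q'=(I-\Pi')Q-Q'(I-\Pi)+\Pi'(Q-Q')\Pi .
\end{equation}

\emph{The first two terms.} Let $Hf=\lambda f$ with $\lambda>E_3$. Then $(H'-\lambda)f=Vf$, so $\|(I-\Pi')f\|\le\|Vf\|/\gamma$. Define polynomials
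\[
q(y)=\frac{T_m(y/E_2)}{T_m(\lambda/E_2)},\qquad \tilde q(y)=\frac{1-q(y)}{y-\lambda}.
\]
We have $|q|\le\delta_m$ on $[0,E_2]$ and $|\tilde q|\le1/\gamma$ on $[0,E_1]$. The vector
\[
u=f-q(H')f=\tilde q(H')Vf
\]
is supported in $B(e,2m)$. It can therefore be computed from the compression of $H'$ to a ball of radius $L$, which gives $\|u\|\le\|Vf\|/\gamma$. Since $J_eu=0$,
\[
J_e(I-\Pi')f=-J_e\Pi'u+J_e\,q(H')(I-\Pi')f .
\]
By (i), this has norm at most $(\delta+\delta_m)\|Vf\|/\gamma\le2\delta_m\|Vf\|/\gamma$. Summing squares over an orthonormal eigenbasis of $H$ gives
\[
\|J_e(I-\Pi')Q\|_F\le(2\delta_m/\gamma)\|VQ\|_F .
\]
Exchanging $H$ and $H'$ and taking adjoints bounds $\|Q'(I-\Pi)J_e\|_F$ in the same way.

\emph{The third term.} By symmetry, assume $\zeta\ge\zeta'$. Write
\[
Q-Q'=\frac{\varphi(H)-\varphi(H')}{\zeta}-\frac{\zeta-\zeta'}{\zeta}\,Q'.
\]
For eigenpairs $(\lambda,f)$ of $H$ and $(\lambda',f')$ of $H'$ we have $(\lambda'-\lambda)\langle f',f\rangle=\langle f',Vf\rangle$. Since $\dot\varphi$ is nonnegative and nondecreasing,
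\[
|\langle f',(\varphi(H)-\varphi(H'))f\rangle|\le\big(\dot\varphi(\lambda)+\dot\varphi(\lambda')\big)|\langle f',Vf\rangle| .
\]
Together with (i), this gives
\[
\|\Pi'(\varphi(H)-\varphi(H'))\Pi\|_F\le\|\Pi'V\dot\varphi(H)\|_F+\|\Pi V\dot\varphi(H')\|_F\le\delta\zeta\big(\|V\dot Q\|_F+\|V\dot Q'\|_F\big).
\]
If $\zeta>\zeta'$, then $\zeta=\|\varphi(H)\|_F$. The map $H\mapsto\tr\varphi(H)^2$ is convex, so
\[
\zeta(\zeta-\zeta')\le\tr\varphi(H)^2-\tr\varphi(H')^2\le2\big|\tr\big(\varphi(H)\,\Pi V\dot\varphi(H)\big)\big|\le2\delta\zeta^2\|V\dot Q\|_F .
\]
The third term of \eqref{split} therefore has Frobenius norm at most $3\delta(\|V\dot Q\|_F+\|V\dot Q'\|_F)$.
\end{proof}

\begin{lemma}[Modes that no ball detects are local functions]\label{lem3}
Let $H=H(\omega)$ have range $2$ and satisfy $0\le H\le K$, with $K$ fixed. Suppose that each $V_e=H^e-H$ vanishes outside $B(e,2)\times B(e,2)$. Suppose also that $L/\log\log n\to\infty$ and that $\|H\|_L\le E$ w.h.p. Then there is an integer $R$, depending only on $\Delta,K,E,\gamma$, such that for every fixed $D$ the matrix
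\[
\tilde Q_{xy}=\mathbf 1\{\dist(x,y)>D\}\;\E[Q_{xy}\mid\F_x\vee\F_y]
\]
satisfies
\[
\E\|Q-\tilde Q\|_F^2\le\tfrac1{400}\,\E\|Q\|_F^2+o(1).
\]
\end{lemma}

It will be essential that $R$ does not depend on $E_*$ or $\kappa$.

\begin{proof}
We have $\|V_e\|\le K$, and each individual lies in boundedly many sets $B(e,2)$. So there is $v=v(\Delta,K)$ such that
\begin{equation}\label{var}
\sum_e\|V_ef\|^2\le v^2\|f\|^2\quad\text{for all }f .
\end{equation}
Let $\chi$ be the function of $\|H\|_L$ that equals $1$ up to $E$, equals $0$ from $E_1$ on, and is linear in between. Choose a unit vector $f$, supported in a ball of radius $L$, with $\langle f,Hf\rangle=\|H\|_L$. Then $\|H^e\|_L\ge\|H\|_L-\|V_ef\|$. Hence $(\chi^e-\chi)_+\le\|V_ef\|/\gamma$, and the left side vanishes when $\|H\|_L\le E$. Exchangeability and \eqref{var} give
\begin{equation}\label{chi}
\sum_e\E(\chi-\chi^e)^2=2\sum_e\E(\chi^e-\chi)_+^2\le\frac{2v^2}{\gamma^2}\,\Prob(\|H\|_L>E)=o(1).
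\end{equation}

Take $R=2m$, with $m$ chosen below, and let $\Psi=\chi Q$. The map $Q\mapsto\tilde Q$ is an orthogonal projection on random matrices, and $\E\|Q-\Psi\|_F^2=o(1)$. It therefore suffices to estimate $\E\|\Psi-\tilde\Psi\|_F^2$.

The columns of $\Psi$ lie in the range of $\Pi$. By Lemma~\ref{lem2}(i), the entries with $\dist(x,y)\le D$ contribute at most $\delta^2=o(1)$.

For each remaining entry, apply Lemma~\ref{lem1} to the links $e$ with $x,y\notin B(e,R)$. These entries contribute at most $\frac12\sum_e\E\|J_e(\Psi-\Psi^e)J_e\|_F^2$. Moreover,
\[
\|J_e(\Psi-\Psi^e)J_e\|_F\le|\chi-\chi^e|+\min(\chi,\chi^e)\,\|J_e(Q-Q^e)J_e\|_F .
\]
Lemma~\ref{lem2}(ii) applies whenever the minimum is positive. By exchangeability, its terms containing $Q^e$ and $\dot Q^e$ have the same second moments as those containing $Q$ and $\dot Q$. Using \eqref{Qdot}, \eqref{var} and \eqref{chi}, we obtain, with an absolute constant $C$,
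\[
\E\|\Psi-\tilde\Psi\|_F^2\le\frac{Cv^2\delta_m^2}{\gamma^2}\,\E\|Q\|_F^2+\frac{Cv^2\delta^2p^2}{\kappa^2}+o(1).
\]
Here $p=O(\log n)$ and $\delta$ is exponentially small in $L$, so $\delta p\to0$. Choose $m$ with $Cv^2\delta_m^2/\gamma^2\le1/400$.
\end{proof}

\section{Problem setup}\label{pro}

A statement about speed in a large population is most useful when its constants do not deteriorate with $n$. We therefore use the following notion.

\begin{definition}[Uniform convergence rate]\label{def1}
The uniform convergence factor and rate of system \eqref{sys} are
\[
\rho_*=\lim_{t\to\infty}\overline{\|W^t\|}^{\,1/t},\qquad r_*=-\log\rho_* .
\]
\end{definition}

The limit exists by submultiplicativity. For the same reason, $\rho_*$ is the infimum of all $c$ for which there is a constant $C$ such that, w.h.p.,
\begin{equation}\label{unif}
\|X(t)\|\le Cc^t\|X(0)\|\quad\text{for all $t\ge0$ and all }X(0).
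\end{equation}
The initial opinions may be chosen after the types are known.

\begin{remark}\label{rem1}
We always have $\overline{\rho(W)}\le\rho_*$, with equality when $W$ is symmetric. For asymmetric $W$ the inequality can be strict. For instance, a long directed path can have small eigenvalues and yet carry an opinion almost undamped for many steps. Definition~\ref{def1} accounts for such transients, and $\rho_*>1$ signals transient amplification.

The definition measures decay to the neutral state. If $W$ has the eigenvalue $1$ with non-vanishing probability, as happens when some individual listens to nobody, then $\rho_*\ge1$. We make no claim about the second eigenvalue in that case.
\end{remark}

Fix any sequence of radii $L=L_n$ with
\begin{equation}\label{rad}
L_n/\log\log n\to\infty .
\end{equation}

\begin{definition}[Local factor]
We set
\[
\rl=\limsup_{t\to\infty}\overline{\|W^t\|_L}^{\,1/t}.
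\]
\end{definition}

Thus $\rl$ concerns opinions that are seeded and observed inside one ball.

\begin{definition}[Collective factor]
A \emph{rule of range $R$} is a random complex vector $g$ such that $g_x$ is $\F_x$-measurable for every $x$. Let $m_{R,n}(t)$ be the supremum of $|\E\langle g,W^th\rangle|$ over rules of range $R$ with $\E\|g\|^2\le1$ and $\E\|h\|^2\le1$. We set
\[
m_R(t)=\limsup_{n\to\infty}m_{R,n}(t),\qquad \rc=\sup_R\ \limsup_{t\to\infty}m_R(t)^{1/t}.
\]
\end{definition}

Under a rule, each individual chooses its opinion by looking only at nearby interaction types. In $\rc$ the signs are averaged before any absolute value is taken. It is a first-moment quantity, and can be studied by summing over walks of fixed length.

\section{Main results}\label{main}

\subsection{Complex mixture interactions}

\begin{theorem}\label{the1}
Under Assumption~\ref{ass1} and condition \eqref{rad}, the uniform convergence rate of system \eqref{sys} is
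\[
r_*=-\log\max(\rl,\rc).
\]
\end{theorem}

\begin{proof}
Clearly $\rl\le\rho_*$. By \eqref{sup}, a rule with $\E\|g\|^2\le1$ has $\|g\|^2\le C_R$ almost surely. So for $c>\overline{\|W^t\|}$ we have
\[
m_{R,n}(t)\le c+C_Ra^t\,\Prob(\|W^t\|>c).
\]
Thus $m_R(t)\le\overline{\|W^t\|}$ and $\rc\le\rho_*$.

Suppose, for a contradiction, that $\rho_*>\max(\rl,\rc)$. For $z$ in the annulus $\mathcal A=\{\rho_*<|z|\le\rho_*+1\}$, put
\[
\mathcal R(z)=\overline{\|(z-W)^{-1}\|},\qquad
\mathcal M=\begin{pmatrix}0&z-W\\(z-W)^*&0\end{pmatrix}.
\]
By \eqref{unif}, $\mathcal R(z)$ is finite. The matrix $\mathcal M$ has two coordinates at each individual. Its eigenvalues are the singular values of $z-W$ and their negatives.

\medskip\noindent\textbf{(1) The function $\mathcal R$ is unbounded on $\mathcal A$.}
Otherwise, choose $0<\eta<\min(1,\rho_*)$ with $\mathcal R<1/(4\eta)$ on $\mathcal A$. Take a finite $\eta$-net of the circle $|z|=\rho_*+\eta$. W.h.p., the least singular value of $z-W$ is at least $4\eta$ at every point of the net. It is then at least $\eta$ whenever $\big||z|-\rho_*\big|\le\eta$. Also $\rho(W)<\rho_*+\eta$ w.h.p. Hence the spectrum lies inside the circle $|z|=\rho_*-\eta$, and Cauchy's formula gives
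\[
\|W^t\|\le\eta^{-1}(\rho_*-\eta)^{t+1}\quad\text{for all }t .
\]
This contradicts the definition of $\rho_*$.

\medskip\noindent\textbf{(2) The matrix $\mathcal M$ is bounded below on balls.}
Choose $t$ and $\rho'<\rho_*$ such that $\|W^t\|_L\le(\rho')^t$ w.h.p. On this event, for large $n$ and $u$ supported in a ball of radius $L/2$,
\[
\big(\rho_*^t-(\rho')^t\big)\|u\|\le\|(z^t-W^t)u\|\le t(a+1)^{t-1}\|(z-W)u\| .
\]
The same holds for the adjoint. So there is $c\in(0,1]$, independent of $z\in\mathcal A$, such that w.h.p.
\begin{equation}\label{below}
\|\mathcal Mu\|\ge c\|u\|\quad\text{for all $u$ supported in a ball of radius }L/2 .
\end{equation}

\medskip\noindent\textbf{(3) A large resolvent is detected by local functions.}
Fix $z\in\mathcal A$ with $\sigma:=1/\mathcal R(z)\le c/2$. Set
\[
K=(2a+2)^2,\quad H=K-(\mathcal M-\sigma)^2,\quad E=K-\frac{c^2}4,\quad \gamma=\frac{c^2}{16},\quad E_*=K-\frac{\sigma^2}{16},\quad \kappa=\frac{\sigma^2}{20}.
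\]
Then $0\le H\le K$ and $E_*\ge E+3\gamma$. The matrix $H$ has range $2$, and changing $\omega_e$ changes it only on $B(e,1)\times B(e,1)$. By \eqref{below}, $\|H\|_{L/2}\le E$ w.h.p. Lemma~\ref{lem3} therefore applies with radius $L/2$, and it gives a range $R$ that is \emph{independent of $z$}.

Let $Q$ be given by \eqref{Q}, and put $w=\E\|Q\|_F^2$. By the definition of $\sigma$, the least singular value of $z-W$ is at least $0.9\sigma$ w.h.p. Along a subsequence, it is at most $1.1\sigma$ with probability bounded below. When both bounds hold, $H$ has an eigenvalue of at least $K-\sigma^2/100\ge E_*+\kappa$, so $\|Q\|_F=1$. We pass to this subsequence, along which $w$ is bounded away from zero.

Define
\[
G_T=\sum_{t<T}z^{-t-1}W^t,\qquad Y=\begin{pmatrix}0&G_T^*\\G_T&0\end{pmatrix}.
\]
By \eqref{unif}, we can fix $T$ such that w.h.p.
\begin{equation}\label{Y}
\|Y-\mathcal M^{-1}\|\le\frac1{10\sigma},\qquad\|Y\|\le\frac2\sigma .
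\end{equation}
The range of $Q$ lies in the spectral subspace of $\mathcal M$ for $[3\sigma/4,5\sigma/4]$. On the event \eqref{Y}, it follows that $\tr(QYQ)\ge\frac7{10\sigma}\|Q\|_F^2$.

Take $\tilde Q$ from Lemma~\ref{lem3} with $D=2R+T+1$. Then $\E\|\tilde Q\|_F^2\le w$. On the event \eqref{Y},
\[
|\tr(\tilde Q^*Y\tilde Q)-\tr(QYQ)|\le\frac2\sigma\|Q-\tilde Q\|_F\big(\|Q\|_F+\|\tilde Q\|_F\big).
\]
The right side has expectation at most $w/(5\sigma)+o(1)$. The complementary event contributes $o(1)$, because $\|Y\|$ is bounded uniformly in $n$, and so is $\|\tilde Q\|_F$ by \eqref{sup}. Hence
\begin{equation}\label{low}
\E\tr(\tilde Q^*Y\tilde Q)\ge\frac{w}{2\sigma}-o(1).
\end{equation}

\medskip\noindent\textbf{(4) Comparison with the collective factor.}
Fix a coordinate $y$, and freeze the values on the links of $\F_y$. The $y$-th column of $\tilde Q$ becomes a pair $(h,g)$ of rules of range $R$, both vanishing on $B(y,D)$. By the choice of $D$, these rules do not involve the frozen links. Neither do the entries of $W^t$, $t<T$, between their supports. The conditional expectation of this column's contribution to the trace is therefore
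\[
2\operatorname{Re}\E\langle g,G_Th\rangle\le\E\big(\|g\|^2+\|h\|^2\big)\sum_{t<T}|z|^{-t-1}m_{R,n}(t).
\]
Averaging over the frozen values and summing over $y$ gives
\[
\E\tr(\tilde Q^*Y\tilde Q)\le w\sum_{t<T}\rho_*^{-t-1}m_{R,n}(t).
\]
We compare this with \eqref{low}, divide by $w$, and let $n\to\infty$:
\[
\mathcal R(z)=\frac1\sigma\le2\sum_{t\ge0}\rho_*^{-t-1}m_R(t).
\]
The series converges because $\rc<\rho_*$, and it does not depend on $z$. The bound holds for every $z\in\mathcal A$ with $\mathcal R(z)\ge2/c$. So $\mathcal R$ is bounded on $\mathcal A$, contrary to step (1).
\end{proof}

In Theorem~\ref{the1}, $\rl$ takes the place of the ellipse in \cite{YL}, and $\rc$ takes the place of the outlier.

\begin{remark}[Time delays]
Suppose that $X_i(t+1)=\sum_jW_{ij}X_j(t-\tau_{ij})$, with arbitrary deterministic integer delays $0\le\tau_{ij}\le\bar\tau$ and $\bar\tau$ fixed. Store the last $\bar\tau+1$ opinions at each individual. The resulting matrix has bounded norm and range $1$. Its entries joining the two ends of a link $e$ depend only on $\omega_e$, and its other entries are deterministic. The proof above uses no other property of $W$. So Theorem~\ref{the1} also holds for the delayed system, with all three factors defined through this matrix.
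\end{remark}

\subsection{Mixtures in which trust prevails}

When trust and reciprocity prevail, deterministic initial opinions are enough to compute $\rc$.

\begin{theorem}\label{the2}
In addition to Assumption~\ref{ass1}, suppose that $\E s_{ij}$, $\E s_{ji}$ and $\E s_{ij}s_{ji}$ are at least a constant $c_0>0$ on every link. Then
\[
\rc=\limsup_{t\to\infty}\Big(\limsup_{n\to\infty}\|\E W^t\|\Big)^{1/t}.
\]
Within this class of mixtures, $\rc$ is nondecreasing in each of the three moments.
\end{theorem}

\begin{proof}
Write $(W^t)_{xy}=\sum_\pi A_\pi s_\pi$. The sum is over walks $\pi$ of length $t$ from $x$ to $y$, with pauses allowed, and $A_\pi\ge0$ and $s_\pi$ are the products of the weights and of the signs along $\pi$. Each link contributes to $s_\pi$ one of the factors $1$, $s_{ij}$, $s_{ji}$, $s_{ij}s_{ji}$.

Let $s'_\pi$ be the contribution of the links outside $\F_x\vee\F_y$. By independence, all rules $g,h$ of range $R$ satisfy
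\begin{equation}\label{walk}
\big|\E[\bar g_x(W^t)_{xy}h_y]\big|\le\big(\E|g_x|^2\,\E|h_y|^2\big)^{1/2}\sum_\pi A_\pi|\E s'_\pi| .
\end{equation}
Let $M=M(\Delta,R)$ bound the number of links of $\F_x\vee\F_y$. Then $0\le\E s'_\pi\le c_0^{-M}\E s_\pi$, so the last sum is at most $c_0^{-M}(\E W^t)_{xy}$. Since deterministic vectors are rules,
\[
\|\E W^t\|\le m_{R,n}(t)\le c_0^{-M}\|\E W^t\| .
\]
This proves the formula. The entries of $\E W^t$ are polynomials in the moments with nonnegative coefficients, which proves the monotonicity.
\end{proof}

\subsection{Nearly balanced mixtures}

Define the bias of the mixture and the growth factor of the network by
\[
\theta=\sup_{n,\ i\sim j}|\E s_{ij}|,\qquad
\beta=\limsup_{j\to\infty}\Big(\limsup_{n\to\infty}\max_x|B(x,j)|\Big)^{1/j}\le\Delta-1 .
\]

\begin{theorem}\label{the3}
Under Assumption~\ref{ass1} and condition \eqref{rad}, we have $\rho_*=\rl$ in each of the following cases:

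(i) $\theta=0$;

(ii) $\theta^2\beta\le1$, and every link has $\omega_e=(1,1)$ with positive probability.
\end{theorem}

\begin{proof}
By Theorem~\ref{the1}, it suffices to prove $\rc\le\rl$. The following parity argument is analogous to one used for spin glasses in \cite{Cha}.

The links that a walk from $x$ to $y\ne x$ crosses an odd number of times contain a path from $x$ to $y$. For each $j$ with $R+1\le j\le\dist(x,y)-R-2$, this path has a link whose ends are at distances $j$ and $j+1$ from $x$. Such a link lies outside $\F_x\vee\F_y$, and it contributes a single sign. Thus the last sum in \eqref{walk} is at most
\begin{equation}\label{K}
(K_t)_{xy}:=(A^t)_{xy}\,\theta^{(\dist(x,y)-2R-2)_+},
\end{equation}
with $0^0=1$. In particular, $m_{R,n}(t)\le\|K_t\|$.

Put $\ell_t=\overline{\|W^t\|_L}$. For fixed $t$, every possible pattern of signs within distance $t$ of a given individual has probability bounded below. Consequently, for every possible configuration,
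\begin{equation}\label{col}
\text{all rows and columns of $W^t$ have Euclidean norm at most }\ell_t+o(1),
\end{equation}
uniformly in the configuration.

In case (i), only pairs with $\dist(x,y)\le2R+2$ contribute to $\E\langle g,W^th\rangle$. By \eqref{col}, $m_R(t)\le C_R\ell_t$.

In case (ii), \eqref{col} applies to $A^t$. By the Cauchy--Schwarz inequality, every row sum and column sum of $K_t$ is at most
\[
(\ell_t+o(1))\Big(\sum_{j\le t}\theta^{2(j-2R-2)_+}\max_x|B(x,j)|\Big)^{1/2}.
\]
Since $\theta^2\beta\le1$, we get $m_R(t)\le C_{R,\epsilon}(1+\epsilon)^t\ell_t$ for every $\epsilon>0$. In both cases $\rc\le\rl$.
\end{proof}

Below this threshold, bottlenecks at scales beyond $L$ have no effect on the rate. Theorem~\ref{the5} shows that the constant $1$ in the condition $\theta^2\beta\le1$ cannot be increased.

\subsection{Optimal proportions on homogeneous networks}

\begin{assumption}\label{ass2}
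There is an infinite connected vertex-transitive graph $\Gamma$ of degree $k$ such that every rooted ball of radius $2L$ in $G$ is isomorphic to the ball of that radius in $\Gamma$, where $L$ satisfies \eqref{rad}. For a fixed $d\ge0$,
\[
A=\frac{dI+\operatorname{Adj}(G)}{d+k}.
\]
The links have types $(+/+)$, $(-/-)$, $(+/-)$ with fixed probabilities $P_{+/+}$, $P_{-/-}$, $P_{+/-}$, where $0<P_{+/+}<1$. The two orientations of $(+/-)$ are equally likely.
\end{assumption}

As in \cite{YL}, put
\[
\bar P=P_{+/+}-P_{-/-}=\E s_{ij},\qquad P^*=P_{+/+}+P_{-/-}-P_{+/-}=\E s_{ij}s_{ji}.
\]
Let $A_\Gamma=(dI+\operatorname{Adj}(\Gamma))/(d+k)$ and $\rho_\Gamma=\|A_\Gamma\|$. We use three standard facts \cite{Woe}. The norms of the compressions of $A_\Gamma$ to growing balls tend to $\rho_\Gamma$. For a coordinate vector $\mathbf e_x$, we have $\|A_\Gamma^t\mathbf e_x\|^{1/t}\to\rho_\Gamma$. Finally, $\rho_\Gamma<1$ exactly when $\Gamma$ is nonamenable, that is, when it has a positive isoperimetric constant.

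\begin{theorem}\label{the4}
Under Assumption~\ref{ass2}, the following statements hold.

(i) We have $r_*\le-\log\rho_\Gamma$, with equality whenever $\bar P^2\beta\le1$. If $\bar P^2\beta\le1$ and $P_{-/-}>0$, then also $\overline{\rho(W)}=\rho_\Gamma$.

(ii) We have $r_*>0$ if and only if $\Gamma$ is nonamenable.

(iii) Run the random walk with transition matrix $A_\Gamma$ for $t$ steps. Let $N_1(t)$ count the links crossed an odd number of times in exactly one direction, and $N_2(t)$ those crossed an odd number of times in both directions. If $\bar P>0$ and $P^*>0$, then
\[
r_*=\liminf_{t\to\infty}\,-\frac1t\log\E\big[\bar P^{N_1(t)}(P^*)^{N_2(t)}\big].
\]
\end{theorem}

\begin{proof}
(i) Entrywise $|W^t|\le A^t$, so $\|W^t\|_L\le\rho_\Gamma^t$ for large $n$. Applying \eqref{col} to $A^t$ gives $\rl\ge\rho_\Gamma$. Hence $\rl=\rho_\Gamma$, and the first sentence follows from Theorems~\ref{the1} and~\ref{the3}.

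For the second sentence, the case $P_{+/-}=0$ follows from Remark~\ref{rem1}. Otherwise all four sign pairs are possible. Take a ball $B$ of fixed radius, and let $\lambda=\rho(1_BA1_B)$. Make all links inside $B$ mutually trusting, and fix arbitrary signs on the links with no end in $B$.

The determinant $\det(\lambda-W)$ is affine in each sign on the boundary of $B$. Its average over uniform independent boundary signs is thus its value when those entries are zero, which is $0$. So some choice makes it nonpositive, and $W$ then has a real eigenvalue of at least $\lambda$. Only boundedly many links were prescribed, so $\Prob(\rho(W)\ge\lambda)$ is bounded below. Letting the radius grow gives $\overline{\rho(W)}\ge\rho_\Gamma$. The reverse inequality follows from $\overline{\rho(W)}\le\rho_*$.

(ii) If $\rho_\Gamma=1$, use (i). Suppose $\rho_\Gamma<1$, and note that $\theta=|\bar P|<1$. Split the row sums of the symmetric matrix \eqref{K} at distance $\epsilon t$. This gives
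\[
m_R(t)\le\rho_\Gamma^t(k+1)^{\epsilon t/2}+\theta^{(\epsilon t-2R-2)_+}.
\]
For small $\epsilon>0$, both terms decay exponentially at rates independent of $R$. So $\rc<1$, and Theorem~\ref{the1} gives $\rho_*<1$.

(iii) For large $n$, the matrix $\E W^t$ is symmetric and nonnegative. All its row sums equal $\E[\bar P^{N_1(t)}(P^*)^{N_2(t)}]$, which is therefore its norm. By Theorems~\ref{the1} and~\ref{the2}, it remains to show $\rc\ge\rho_\Gamma$.

Let $g$ be $\mathbf e_x$ times the normalized indicator that all links of $\F_x$ are mutually trusting. Every walk contributes a nonnegative amount to $\E\langle g,W^tg\rangle$. Keeping only the walks inside $B=B(x,R)$ gives $m_{R,n}(t)\ge((1_BA1_B)^t)_{xx}$. By the Perron--Frobenius theorem, $\rc\ge\rho(1_BA1_B)$. Now let $R\to\infty$.
\end{proof}

\subsection{Mixture interaction $(+/+,-/-)$}

We finally compute the rate for all proportions on regular networks of large girth. For $k\ge3$, put $b=k-1$ and
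\[
F(u)=\begin{cases}2\sqrt b,&0\le u\le\sqrt b,\\ u+b/u,&u\ge\sqrt b.\end{cases}
\]

\begin{theorem}\label{the5}
Let $G$ be $k$-regular, with $k\ge3$ fixed and $\operatorname{girth}(G)/\log\log n\to\infty$. Take the weights and types of Assumption~\ref{ass2}, with $P_{+/-}=0$. Suppose that the least eigenvalue of $\operatorname{Adj}(G)$ tends to $-(\mu+b/\mu)$, where $\mu\in[\sqrt b,b]$; this always holds along a subsequence. Then $\rho(W)$ converges in probability to
\[
\varrho=\begin{cases}
\dfrac{d+F(\bar Pb)}{d+k},&\bar P\ge0,\\[3mm]
\dfrac{\max\{d+F(|\bar P|\mu),\ F(|\bar P|b)-d\}}{d+k},&\bar P<0 .
\end{cases}
\]
\end{theorem}

For random regular graphs, the value $F(\bar Pb)$ was predicted by the cavity method in \cite{KTW}.

\begin{proof}
Assumption~\ref{ass2} holds with $\Gamma$ the $k$-regular tree and $L=\operatorname{girth}(G)/8$. Thus $\rl=\rho_\Gamma=(d+2\sqrt b)/(d+k)\le\varrho$. Write $W=(dI+S)/(d+k)$, where $S$ is the symmetric signed adjacency matrix.

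\medskip\noindent\textbf{(1) Expansion in non-backtracking walks.}
Let $U_0=1$, $U_1(y)=y$, $U_2(y)=y^2-k$, and $U_{j+1}=yU_j-bU_{j-1}$ for $j\ge2$. Then $U_j(S)$ sums the signs of the non-backtracking walks of length $j$. Solving the recurrence gives, for $j\ge1$,
\begin{equation}\label{U}
U_j(u+b/u)=\alpha(u)u^j+\alpha(b/u)(b/u)^j,\qquad\alpha(u)=\frac{u^2-1}{u^2-b}.
\end{equation}
Expand $((d+y)/(d+k))^t=\sum_{j\le t}c_{t,j}U_j(y)$. The coefficient $c_{t,j}$ is the entry of $A_\Gamma^t$ at distance $j$. A sphere of radius $j$ has at least $b^j$ points, so $0\le c_{t,j}\le\rho_\Gamma^tb^{-j/2}$.

Put $C_t(u)=\sum_jc_{t,j}u^j$. For real $u$ with $\sqrt b<|u|\le b$, we have $\alpha(u)\ge1$ and $|\alpha(b/u)|\le\alpha(u)$. So \eqref{U} gives, uniformly in such $u$,
\begin{equation}\label{C}
C_t(u)=\frac1{\alpha(u)}\Big(\frac{d+u+b/u}{d+k}\Big)^t+O(t\rho_\Gamma^t).
\end{equation}

\medskip\noindent\textbf{(2) Upper bound.}
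Let $g,h$ be rules of range $R$ with $\E\|g\|^2,\E\|h\|^2\le1$, and let $j_0=2R+3$. The terms with $j<j_0$ contribute at most $C_R\rho_\Gamma^t$ to $|\E\langle g,W^th\rangle|$.

For $j_0\le j\le t$ and large $n$, every non-backtracking walk of length $j$ is a geodesic. Only its first and last $R+1$ links are seen by the rules at its ends. Each other link contributes an independent factor $\bar P$. Summing over the two end segments gives
\[
\E\langle g,U_j(S)h\rangle=\langle\hat g,(\bar P\mathcal B)^{j-j_0}\hat h\rangle .
\]
Here $\mathcal B$ is the non-backtracking matrix of $G$, and $\hat g,\hat h$ are vectors on directed links. They do not depend on $j$, and their norms are at most $C_R$. We must therefore bound $\|\phi(\mathcal B)\|$, where
\[
\phi(\nu)=\sum_{j\ge j_0}c_{t,j}(\bar P\nu)^{j-j_0}.
\]

By \cite[Proposition 3.1]{LP}, applied to each component, $\mathcal B$ is unitarily similar to a direct sum of scalars from $\{b,1,-1\}$ and upper triangular $2\times2$ blocks. Each such block has an off-diagonal entry of modulus at most $2b$. Its diagonal entries are the roots of $\nu^2-\lambda\nu+b$, for an eigenvalue $\lambda$ of $\operatorname{Adj}(G)$. The segment joining these roots lies within $o(1)$ of the set
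\[
\mathcal K=\{|\nu|\le\sqrt b\}\cup[-\mu,b].
\]
On $\mathcal K$ we have $|\phi|\le C_Rt\varrho^t$. This follows from the bound on $c_{t,j}$ when $|\bar P\nu|\le\sqrt b$, and from \eqref{C} otherwise. The inequalities of Bernstein on the disk and Markov on the interval bound the derivative of $\phi$ on $\mathcal K$ by $C_Rt^3\varrho^t$.

Hence $m_R(t)\le C_Rt^3\varrho^t$, after enlarging $C_R$, and $\rc\le\varrho$. Theorem~\ref{the1} gives $\overline{\rho(W)}\le\varrho$.

\medskip\noindent\textbf{(3) Lower bound.}
On a ball that is a tree, the signs can be removed by a diagonal conjugation. So $\rho(W)\ge\rho_\Gamma-o(1)$ always.

Suppose that $\varrho>\rho_\Gamma$. Then $\varrho=|d+u+b/u|/(d+k)$, where $u=\bar P\nu$ for some $\nu\in\{b,-\mu\}$, and $|u|>\sqrt b$. Choose a unit eigenvector $\psi$ of $\operatorname{Adj}(G)$ whose eigenvalue $\lambda$ tends to $\nu+b/\nu$. For fixed $j$ and large $n$,
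\[
|\lambda|^j|\psi_x|\le\|\operatorname{Adj}(G)^j\mathbf e_x\|\le(2\sqrt b)^j .
\]
Since $|\nu|>\sqrt b$, it follows that $\max_x|\psi_x|\to0$.

Changing one link $e$ changes $\langle\psi,W^t\psi\rangle$ by at most $2\|1_{B(e,t)}\psi\|^2$. By Lemma~\ref{lem1}, its variance tends to zero for fixed $t$. For large $n$ we have $\E U_j(S)=\bar P^jU_j(\operatorname{Adj}(G))$, so its mean tends to
\[
\sum_jc_{t,j}\bar P^jU_j(\nu+b/\nu)=\alpha(\nu)C_t(\bar P\nu)+O(t\rho_\Gamma^t).
\]
By \eqref{C}, this has modulus at least $c\varrho^t$ for large $t$, with $c>0$ independent of $t$. Since $\rho(W)^t\ge|\langle\psi,W^t\psi\rangle|$, we obtain $\rho(W)\ge\varrho-\epsilon$ w.h.p.\ for every $\epsilon>0$.
\end{proof}

\section{Illustrative examples}\label{exa}

\begin{example}[Proportions and self-confidence]
Take $k=5$ in Theorem~\ref{the5}. Every $P_{+/+}\in[1/4,3/4]$ gives the same optimal factor $(d+4)/(d+5)$. For $P_{+/+}=0.9$, the factor is $(d+4.45)/(d+5)$ on every network covered by the theorem.

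For $P_{+/+}=0.1$, the global structure matters. On a bipartite network $\mu=4$, and the factor is again $(d+4.45)/(d+5)$. Self-confidence then slows convergence. If $\mu=2$, the factor is
\[
\frac{\max(d+4,\ 4.45-d)}{d+5}.
\]
Self-confidence now speeds up convergence until $d=0.225$, and slows it afterwards. Thus the two opposite dependences on $d$ found in \cite{YL} both occur on one sparse network.
\end{example}

\begin{example}[A clustered network]
Let $G$ be the Cartesian product of a triangle and any $5$-regular graph of girth $\gg\log\log n$, with the weights and types of Assumption~\ref{ass2}. Every individual lies on a triangle and on several squares. Here $k=7$, $\beta=4$ and $\|\operatorname{Adj}(\Gamma)\|=6$. By Theorem~\ref{the4},
\[
r_*=\log\frac{d+7}{d+6}\qquad\text{whenever }|\bar P|\le\tfrac12 .
\]
This includes the random mixture $P_{+/+}=P_{-/-}=1/4$, $P_{+/-}=1/2$. It holds however severe the bottlenecks of $G$ are.
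\end{example}

\begin{example}[Condition \eqref{rad} is sharp]
Theorem~\ref{the1} fails for $L=C\log\log n$, whatever the constant $C$. We adapt the disjoint-copies example of \cite{BL}.

Take a cubic graph with $m\to\infty$ vertices and girth at least $c\log m$ \cite{ES}. Subdivide each edge into $\ell$ links, so that there are $M=3m\ell/2$ links. Let $G$ consist of $4^M$ disjoint copies. Then $\log\log n\sim\log m$. Put weight $1/4$ on each link in both directions, put the remaining weight on the diagonal, and take $P_{+/+}=P_{-/-}=1/2$.

W.h.p.\ some copy is entirely trusting, so $\rho_*=1$. If $\ell$ is large in terms of $C$, every ball of radius $2L$ is a ball of the subdivided cubic tree. That tree is nonamenable, so $\rl<1$. The proof that $\rc\le\rl$ in Theorem~\ref{the3}(i) needs only $L\to\infty$. Hence $\max(\rl,\rc)<\rho_*$.
\end{example}

\section{Conclusion}\label{con}

On a network of bounded degree whose independent interaction types satisfy Assumption~\ref{ass1}, two mechanisms account for the uniform convergence rate. A neighborhood of radius barely larger than $\log\log n$ may hold its opinions, or a mean response may persist. The slower of the two gives the rate exactly. This yields a sharp threshold on the bias, a range of optimal proportions on homogeneous networks, and closed formulas on regular networks of large girth.

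Two questions remain open. The first is to find, for asymmetric interactions, general conditions under which $\rho_*$ is attained by an eigenvalue of $W$; Theorem~\ref{the4}(i) gives one such case. The second is to extend the formula to networks with hubs of unbounded degree.

\end{document}
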